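# Local Maxima Can Be Exponentially Cheaper than Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite set can be described by a classifier, or as the set of local maxima of a value function. For ReLU networks with one hidden layer and $m$ points on a line, Wolf, Benaim and Galanti (2019) proved that the value function takes about $2m$ neurons and the classifier at least $3m$. We determine how large this gap can become. In the plane, with their notion of error and for every distribution of the kind they consider, it reaches $O(\sqrt m)$ against $\Omega(m)$. In any fixed dimension $d\ge2$, with suitably placed negative points, it reaches $O(m^{1/d})$ against $\Omega(m)$, even if only the sign of the classifier is tested. Both results are optimal up to constant factors. When the dimension grows, the local maxima of a network with $64d$ neurons can require a classifier with $2^{d-3}$ neurons. All lower bounds allow arbitrary real weights.

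## 1 Introduction

> ...selection will easily carry the species to the nearest peak, but there may be innumerable other peaks... (Wright, 1932)

A fitness landscape can have a short description and a vast number of peaks. Similarly, a simple energy function can give a molecule many stable shapes. In such cases, one expects the landscape to be easier to model than the list of its peaks.

Wolf, Benaim and Galanti (2019) built an unsupervised learning method on this idea and supported it with a separation theorem (their Thm. 1). It concerns a set $S$ of $m$ real numbers and ReLU networks with one hidden layer. A value function $v$ with local maxima $S$ can be built from $2m$ neurons and needs at least $2m-1$. A classifier $c$ needs at least $3m$ neurons if it is to output the exact label with sufficiently high probability, under a mixture of a distribution on $S$ and a distribution on a surrounding interval.

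The resulting advantage is a factor of $3/2$. We show that, for the same networks, it is unbounded once the input has two dimensions.

1. **The plane (Thm. 1).** There are sets of $m$ points for which $v$ has $O(\sqrt m)$ neurons and $c$ needs $\Omega(m)$. We keep the original notion of error, and the bound holds for every mixture distribution.
2. **Every dimension (Thm. 2).** For $d\ge2$ and $W\ge4d^3$, the local maxima of a network with $W$ neurons can require a classifier with $(W/32d^5)^d$ neurons. Here we choose the negative points, and the classifier only has to produce the correct sign.
3. **Growing dimension (Thm. 3).** In the same sense, for odd $d$, the gap can be $64d$ against $2^{d-3}$. On the same data, classifiers with $2^{o(\sqrt d)}$ neurons err with probability at least $1/2-o(1)$.

A classifier with $3\binom Wd+1$ neurons always exists (Prop. 1). The worst-case cost of replacing a value function by a classifier is therefore $\Theta(W^d)$ in fixed dimension $d\ge 2$, and $2^{\Theta(W)}$ over all dimensions.

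## 2 Related Work

The closest result is the theorem of Wolf et al. (2019), and we know of no later improvement of it. Its proof counts linear pieces on the line, using results of Arora et al. (2018). Other relevant work falls into three groups.

The first studies the critical points and level sets of ReLU networks (Grigsby et al., 2022; Ergen and Grillo, 2024). The second compares energy-based and explicit models (Florence et al., 2021). In this group, Du et al. (2021) use the presumed hardness of 3-SAT to argue that producing a minimizer costs more than evaluating an energy. Our bounds are unconditional and concern recognizing an optimum.

The third group proves that one hidden layer can be exponentially weaker than two (Eldan and Shamir, 2016). Safran (2026) places small copies of a hard function in general position, so that each neuron cuts few of them. Zhu and Ren (2026) obtain a separation for parity on a product of pairs of intervals. These results measure squared error under continuous distributions.

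Our proofs share with Safran's the principle of charging neurons to small clusters. The main difficulty is that our value function has only one hidden layer itself. Its maxima lie on a few hyperplanes, far from general position, and the classifier is free to use those hyperplanes too.

We also use several known tools. Isolating points by thin slabs goes back to Baum (1988). Grouping neurons by their limiting hyperplanes appears in Dereich et al. (2024). Parity as an obstacle to sign representation is due to Minsky and Papert (1969). Certifying such obstacles by a signed measure is standard (see Aspnes et al., 1994), and Lem. 5 is due to those authors.

## 3 Method

### 3.1 Modeling with $v$ and with $c$

Let $\phi(t)=\max(0,t)$. A *network of width $N$* is a function $\sum_{s=1}^N w_s\phi(\ell_s(x))$, where $w_s\in\mathbb R$ and each $\ell_s:\mathbb R^d\to\mathbb R$ is affine. An affine function costs two neurons, and $|t|=2\phi(t)-t$. Hence an affine function plus a linear combination of $J$ absolute values of affine functions has width $J+2$. The tent $\tau(t)=\max(0,1-|t|)=\phi(t+1)-2\phi(t)+\phi(t-1)$ has width three.

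A network $v$ *models* $S$ if its local maxima in $\mathbb R^d$ are exactly the points of $S$ and all of them are strict.

Let $c_S$ equal $1$ on $S$ and $-1$ elsewhere. For a distribution $D$, define
$$\mathrm{err}_D(c)=\mathbb P_{x\sim D}[c(x)\ne c_S(x)],\qquad \mathrm{err}^{\pm}_D(c)=\mathbb P_{x\sim D}[\operatorname{sign}c(x)\ne c_S(x)],$$
with $\operatorname{sign}0=-1$. The first error is the one used by Wolf et al. Since $\mathrm{err}^\pm_D\le \mathrm{err}_D$, a lower bound on the second applies to both.

### 3.2 Architecture

Thms. 2 and 3 use the following value function. Fix $d\ge2$ and real numbers $t_0<\dots<t_{2R-1}$. For each $i<d$, fix affine functions $\lambda_{i,1},\dots,\lambda_{i,Q_i}$ of $(x_{i+1},\dots,x_d)$, which we call the *targets* of $x_i$. Put
$$u_i(x)=\sum_{j=1}^{Q_i}|x_i-\lambda_{i,j}|-\sum_{j=1}^{Q_i-1}\Big|x_i-\frac{\lambda_{i,j}+\lambda_{i,j+1}}2\Big|-\frac{\lambda_{i,Q_i}-\lambda_{i,1}}2 .$$
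Wherever $\lambda_{i,1}<\dots<\lambda_{i,Q_i}$, we have $u_i=\min_j|x_i-\lambda_{i,j}|$. Indeed, the two sides have the same slopes in $x_i$ and agree for large $x_i$.

Let $u_d$ be the distance from $x_d$ to $\bigcup_{j<R}[t_{2j},t_{2j+1}]$, a function with $3R-1$ breakpoints. For large $M$, set
$$v(x)=-x_1-\sum_{i=1}^dM^iu_i(x).\tag{1}$$
This network has width at most $2\sum_{i<d}Q_i+3R$.

Choosing one target per coordinate defines a line. The penalties in (1) confine the maxima to these lines. On each line, the slope of $x_1$ then decides whether the maxima occur at the even or at the odd $t_j$. We will make this slope a product of many signed factors, so that it encodes a parity.

### 3.3 Placing the Negative Points

Let $B=B_1\times\dots\times B_k$, where each $B_i\subset(1,2)$ has $n$ elements and all $kn$ numbers are algebraically independent over $\mathbb Q$. Let $A=A_1\times\dots\times A_k$ be a product of nonempty sets with $|A_i|\le K$.

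A *clustered grid* is given by affine functions $\lambda^\delta_{i,b_i,a_i}(x_{i+1},\dots,x_k)$ that tend coefficientwise to the constant $b_i$ as $\delta\to0$. For $b\in B$ and $a\in A$, let $x(b,a)$ be the unique solution of
$$x_i=\lambda^\delta_{i,b_i,a_i}(x_{i+1},\dots,x_k),\qquad i=1,\dots,k.\tag{2}$$
The points with a common $b$ form a *block*, which shrinks to $b$ as $\delta\to0$. In our constructions, half of each block consists of local maxima, and the other half supplies the negative points.

### 3.4 Analysis

Appendix A gives the upper bounds, proves the planar theorem and states the results in higher dimension. Appendix B proves the latter by showing that each block needs a neuron that cuts it in a complicated way, and that one neuron can do so for few blocks.

## 4 Discussion

The advantage of a value function comes from structure in the set. Each strict maximum lies on the hyperplanes of at least $d$ neurons, so $m$ points in general position need width at least $m$. An unbounded gap therefore cannot hold for all sets. Likewise, for the sign error it cannot hold for all distributions (Prop. 1(3)).

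Three questions remain open. We do not know the largest gap for $d\ge3$ if, as in Thm. 1, the bound must hold for every mixture distribution. The accuracy $\epsilon$ in Thm. 1 and the block scale $\delta$ come from compactness arguments and are not explicit. Finally, our lower bounds, like the original one, concern classifiers with one hidden layer.

## References

- R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
- E. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 1988.
- S. Dereich, A. Jentzen and S. Kassing. On the existence of minimizers in shallow residual ReLU neural network optimization landscapes. *SIAM Journal on Numerical Analysis*, 2024.
- Y. Du, S. Li, Y. Sharma, J. Tenenbaum and I. Mordatch. Unsupervised learning of compositional energy concepts. arXiv:2111.03042, 2021.
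- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- E. Ergen and M. Grillo. Topological expressivity of ReLU neural networks. *COLT*, 2024.
- P. Florence et al. Implicit behavioral cloning. arXiv:2109.00137, 2021.
- J. E. Grigsby, K. Lindsey and M. Masden. Local and global topological complexity measures of ReLU neural network functions. arXiv:2204.06062, 2022.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- L. Wolf, S. Benaim and T. Galanti. Unsupervised learning of the set of local maxima. *ICLR*, 2019. arXiv:2001.05026.
- S. Wright. The roles of mutation, inbreeding, crossbreeding and selection in evolution. *Sixth International Congress of Genetics*, 1932.
- Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2026.

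## A Analysis

### A.1 Limits on the Gap

**Proposition 1.** *Let a network of width $W$ model $S\subset\mathbb R^d$. Let $D$ be any distribution and let $\epsilon>0$.*

1. *The size $m$ of $S$ is at most $\binom Wd$.*
2. *Some network of width $3m+1$ has $\mathrm{err}_D\le\epsilon$.*
3. *If $D(H\setminus S)=0$ for every hyperplane $H$, then some network of width $3W+1$ has $\mathrm{err}^\pm_D\le\epsilon$.*

*Proof.* Let $\ell_s$ range over the nonconstant affine functions in the given network. For $p\in S$, the gradients of those that vanish at $p$ span $\mathbb R^d$. Otherwise, the network would be affine on a segment centered at $p$. Thus $p$ is the unique common zero of some $d$ of them, which gives part 1.

For part 2, let $u$ be a standard Gaussian vector. By Fubini's theorem, almost surely the numbers $u\cdot p$, $p\in S$, are distinct and $D\{x\notin S:u\cdot x\in u\cdot S\}=0$. For such a $u$, the error of $-1+2\sum_{p\in S}\tau(u\cdot(x-p)/\rho)$ tends to zero as $\rho\to0$.

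For part 3, the network $-1+2\sum_s\tau(\ell_s/\rho)$ is positive on $S$. It equals $-1$ outside a union of slabs that shrink to hyperplanes as $\rho\to0$. ∎

### A.2 A Quadratic Gap in the Plane

**Theorem 1.** *For every $n\ge1$, there is a set $S\subset\mathbb R^2$ of $m$ points, with $n^2\le m\le1152n^2$, such that:*

1. *A network of width at most $48n\le48\sqrt m$ models $S$.*
2. *Every network that models $S$ has width at least $\sqrt{2m}$.*
3. *Let $\Omega$ be a closed rectangle whose interior contains $S$. Let $D=qD_0+(1-q)D_1$, where $0<q<1$, $D_0$ has support $S$ and $D_1$ has support $\Omega$. There is an $\epsilon>0$ such that every network with $\mathrm{err}_D\le\epsilon$ has width at least $n^2/2\ge m/2304$.*

We first show that a very accurate classifier consists of ridges along lines.

**Lemma 1.** *Let $S\subset\mathbb R^2$ be finite and let $D$ be as in Thm. 1(3). Suppose that networks of width $N$ achieve arbitrarily small $\mathrm{err}_D$. Then there are at most $N$ triples $(L_s,w_s,\ell_s)$, each consisting of a line, a real number and an affine function, such that*
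$$\sum_{s:\,p\in L_s}w_s\phi(\ell_s(p))=1\qquad\text{for all }p\in S.\tag{3}$$

*Proof.* Take networks $c_t$ whose errors tend to zero, and write
$$f_t:=\frac{c_t+1}2=g_t+\sum_{s=1}^N w_s^t\phi(\ell_s^t)$$
with $g_t$ affine. We may assume that the coefficient vector of each $\ell^t_s$, including the bias, has norm one. After passing to a subsequence, $\ell_s^t\to\ell_s^*\neq0$.

Let $U$ be the interior of $\Omega$. Call $s$ *active* if $\ell_s^*$ has a zero in $U$, and in that case let $L_s$ be its zero line. Replacing $\ell_s^t$ by $-\ell_s^t$ can be compensated for by changing $g_t$. We may therefore assume that $\ell^*_s<0$ on $U$ for inactive $s$, and that active indices with the same line have the same limit.

The lines divide $U$ into open cells. Fix a closed disc in each cell $C$. For large $t$, the function $f_t$ agrees on this disc with the affine function
$$g_{t,C}=g_t+\sum_{s:\ \ell_s^*>0\text{ on }C}w_s^t\ell_s^t .$$
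Inside the disc, choose three small discs that avoid $S$ and are not all met by any one line. Each has positive $D$-mass, so for large $t$ each contains a zero of $f_t$. Hence $g_{t,C}\equiv0$.

Comparing two cells adjacent across a line $L$ gives $\sum_{s:L_s=L}w_s^t\ell_s^t\equiv0$. Since this holds for every $L$, also $g_t\equiv0$.

Now let $p\in S$ and let $t$ be large. The inactive neurons vanish at $p$. If $p\notin L$, the neurons with $L_s=L$ are all on or all off at $p$, and in both cases they sum to zero. Finally, $f_t(p)=1$, because $p$ has positive mass. Any sufficiently large $t$ therefore gives (3). ∎

*Proof of Thm. 1.* **The lines.** Let $1\le i,j\le n$ and $|k|<n$. Choose algebraically independent numbers $\theta>8$ and $\xi_{i,r},\eta_{j,r},\zeta_{k,r}\in(1,2)$, for $r=1,2,3$. Put $\xi_{i,0}=\eta_{j,0}=\zeta_{k,0}=1$. Let $\mathcal L$ consist of the $16n-4$ lines
$$X_{i,r}:\ x=\theta^i\xi_{i,r},\qquad Y_{j,r}:\ y=\theta^j\eta_{j,r},\qquad Z_{k,r}:\ y=\theta^k\zeta_{k,r}\,x,\qquad 0\le r\le3.$$
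Let $P_{ij}$ be the set of points where two lines with different letters meet, among the twelve lines $X_{i,\cdot},Y_{j,\cdot},Z_{j-i,\cdot}$. With subscripts omitted, these points are
$$X\cap Y=(\theta^i\xi,\theta^j\eta),\qquad X\cap Z=(\theta^i\xi,\theta^j\xi\zeta),\qquad Y\cap Z=(\theta^i\eta/\zeta,\theta^j\eta).$$
They lie in the box $\Omega_{ij}=[\theta^i/2,4\theta^i]\times[\theta^j/2,4\theta^j]$, and these boxes are disjoint.

On $P_{ij}$, the quantities $x$, $y$ and $y/x$ are Laurent monomials in the chosen numbers, in which $\theta$ has exponents $i$, $j$ and $j-i$. Hence no other line of $\mathcal L$ meets $P_{ij}$. Three of the twelve lines pass through a point of $P_{ij}$ exactly when $\eta=\xi\zeta$, that is, when all three have $r=0$. All other points of $P_{ij}$ lie on exactly two lines, and we call them *double*.

**Parts 1 and 2.** Let $\ell_L$ be the signed distance to $L$. Let $\rho>0$ be smaller than every nonzero distance from a point of $\bigcup P_{ij}$ to a line of $\mathcal L$. Define
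$$v(p)=\sum_{L\in\mathcal L}\tau(\ell_L(p)/\rho)+u\cdot p .$$
Its width is $3(16n-4)+2\le48n$. Near $p_0\in P_{ij}$, it equals a constant plus $u\cdot p-\rho^{-1}\sum_{L\ni p_0}|\ell_L(p)|$. For small $u$, every such $p_0$ is thus a strict local maximum.

Choose a small $u$ outside finitely many lines, so that $v$ is nonconstant on every edge of the arrangement $\{\ell_L=0,\pm\rho\}$, and hence on every cell. Any local maximum is then a vertex from which $v$ strictly decreases along every edge, so it is strict.

Let $S$ be the set of local maxima of $v$. It contains every $P_{ij}$, so $m\ge n^2$. Prop. 1(1) gives both $m\le1152n^2$ and part 2.

**Other lines.** We claim that a line $L\notin\mathcal L$ meets at most two of the sets $P_{ij}$.

If $L$ is vertical, it can contain only double points of type $Y\cap Z$. The abscissa $\theta^i\eta_{j,r}/\zeta_{j-i,r'}$, with $(r,r')\ne(0,0)$, determines $i$ and at least one of $j$ and $j-i$. Thus $L$ meets at most one set. The same argument applies to horizontal lines, using $y=\theta^j\xi\zeta$, and to lines through the origin, using $y/x=\theta^{j-i}\eta/\xi$.

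Suppose that any other line contains three distinct points $(x,y)$, $(\alpha x,\beta y)$ and $(\alpha'x,\beta'y)$ of $\bigcup P_{ij}$. Collinearity gives
$$\alpha\beta'+\alpha'+\beta=\alpha'\beta+\alpha+\beta'.$$
Distinct Laurent monomials are linearly independent over $\mathbb Q$, so $\alpha\in\{\alpha\beta',\alpha',\beta\}$. In these three cases the line is horizontal, is vertical, or passes through the origin, respectively. This proves the claim.

**Part 3.** If part 3 fails, Lem. 1 gives (3) with fewer than $n^2/2$ terms. Say that term $s$ *touches* $P_{ij}$ in either of two cases:

- $L_s\notin\mathcal L$ and $L_s$ meets $P_{ij}$;
- $L_s\in\mathcal L$ and $\ell_s$ takes both positive and negative values on $L_s\cap P_{ij}$.

In the second case, the unique zero of $\ell_s$ on $L_s$ lies in $\Omega_{ij}$. Together with the claim, this shows that each term touches at most two sets. Some $P_{ij}$ is therefore untouched.

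Write $X_r,Y_r,Z_r$ for its lines, and $x_r,y_r,z_r$ for their abscissas, ordinates and slopes. The terms with $L_s=L$ sum to an affine function on $L\cap P_{ij}$, which we write as $\frac12+g_L$. By (3),
$$g_L+g_{L'}=0\ \text{ at each double point }L\cap L',\qquad g_{X_0}+g_{Y_0}+g_{Z_0}=-\tfrac12\ \text{ at the triple point.}\tag{4}$$
We show that the first set of equations forces every $g_L$ to vanish on $L$.

For $r=1,2,3$, write $g_{X_r}(x_r,y)=E_r+F_ry$. The double points on $Y_1$ and $Y_2$ show that $E_r+F_ry_1$ and $E_r+F_ry_2$ depend affinely on $x_r$. Hence so do $E_r$ and $F_r$. The double points on $Z_1$ show the same for $E_r+F_rz_1x_r$, and thus for $F_rx_r$. Since the three $x_r$ are distinct, $F_r$ must be constant. There is therefore a single affine function $G$ on the plane with $g_{X_r}=G$ on $X_r$ for $r=1,2,3$.

Each of the lines $Y_r,Z_r$, $0\le r\le3$, meets $X_1$ and $X_2$ in two distinct double points. So $g_L=-G$ on each of these eight lines. At the four points $Y_r\cap Z_{r'}$ with $r,r'\in\{1,2\}$, we obtain $2G=0$. These points are not collinear, so $G\equiv0$.

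Finally, $X_0$ meets $Y_1$ and $Y_2$ in double points, so $g_{X_0}=0$ on $X_0$. This contradicts the last equation of (4). ∎

### A.3 The Gap in Higher Dimension

**Theorem 2.** *For all $d\ge2$ and $n\ge1$, there are disjoint sets $S,T\subset[1,2]^d$, each of size $m=d(2d^2)^{d-1}n^d$, such that:*

1. *A network of width at most $4d^3n$ models $S$.*
2. *For $D$ uniform on $S\cup T$, every network $c$ of width $N$ satisfies*
$$\mathrm{err}^\pm_D(c)\ge(2d^2)^{-d}\Big(1-N\,(4d^2/n)^d\Big).$$

For fixed $d$, the value function has $O(m^{1/d})$ neurons. A classifier needs $\Omega(m)$ neurons even to reach error $\frac12(2d^2)^{-d}$, which does not depend on $m$. By Prop. 1, neither order can be improved. For $W\ge4d^3$, the choice $n=\lfloor W/4d^3\rfloor\ge W/8d^3$ shows that a sufficiently small error requires width at least $(W/32d^5)^d$.

**Theorem 3.** *Let $d=2k+1$ with $k\ge2$. There are a finite set $S\subset\mathbb R^d$ and a distribution $D$ with $D(S)=1/2$ such that:*

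1. *A network of width at most $64d$ models $S$.*
2. *For every integer $1\le r<k$, every network $c$ of width $N$ satisfies*
$$\mathrm{err}_D^\pm(c)\ge(1-N4^{-r})\;2^{-k}\sum_{j<(k-r)/2}\binom kj .$$

With $r=k-1$, a sufficiently small error requires $N\ge2^{d-3}$. Since $2^{-k}\binom kj\le1/\sqrt k$ for all $j$, a network of width at most $2^r$ has error at least $(1-2^{-r})\big(\frac12-\frac{r+1}{2\sqrt k}\big)$. This gives the bound $1/2-o(1)$ for width $2^{o(\sqrt d)}$.

## B Proofs of Thms. 2 and 3

### B.1 The Maxima of the Value Function

We use the notation of Sec. 3.2. For $p=(p_1,\dots,p_{d-1})$, let $\gamma_p(t)$ be the point with $x_d=t$ and $x_i=\lambda_{i,p_i}$ for all $i<d$. It is an affine function of $t$. Let $\pi_p$ be the derivative of its first coordinate.

**Lemma 2.** *Suppose that every $\pi_p$ is nonzero, and that $\lambda_{i,1}<\dots<\lambda_{i,Q_i}$ at $\gamma_p(t)$ for all $i$, $p$ and $t\in[t_0,t_{2R-1}]$. Then, for large $M$, the network (1) models*
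$$\{\gamma_p(t_j):(-1)^j\pi_p>0\}.$$

*Proof.* Let $\Lambda$ be a common Lipschitz constant of the $u_i$. If only $x_i$ moves, the terms of (1) with index above $i$ do not change. The terms with index below $i$, together with $x_1$, change at rate at most $1+\Lambda\sum_{j<i}M^j$, which is less than $M^i$ for large $M$. Therefore, at a local maximum $x$, moving $x_i$ cannot decrease $u_i$ at unit rate.

For $i=d$, this gives $u_d(x)=0$, so $x_d\in[t_0,t_{2R-1}]$. Suppose that $x$ agrees with some $\gamma_p(x_d)$ in all coordinates above $i$. Then $u_i$ is the distance from $x_i$ to its nearest target, so it must vanish. By downward induction, $x=\gamma_p(x_d)$ for some $p$.

Near any point $\gamma_p(t)$ with $t\in[t_0,t_{2R-1}]$, use the affine coordinates $x_d$ and $z_i=x_i-\lambda_{i,p_i}$, $i<d$. There $u_i=|z_i|$, and
$$v=\text{const}-\sum_{i<d}\big(M^i|z_i|+\kappa_{p,i}z_i\big)-\big(\pi_px_d+M^du_d\big),$$
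where the $\kappa_{p,i}$ do not depend on $M$. Take $M$ larger than all $|\kappa_{p,i}|$ and $|\pi_p|$. Then $\gamma_p(t)$ is a local maximum exactly when $t$ is a local minimum of the last bracket.

These minima are the left endpoints $t_{2j}$ if $\pi_p>0$, and the right endpoints $t_{2j+1}$ if $\pi_p<0$. They are strict, and so are the corresponding maxima of $v$. ∎

### B.2 One Neuron Helps on Few Blocks

Consider a clustered grid as in Sec. 3.3. An affine function $\ell$ is *$r$-simple* on block $b$ if $A$ can be partitioned into pieces with two properties:

- each piece is obtained by fixing fewer than $r$ coordinates of $a$;
- on each piece, $\ell(x(b,a))$ is everywhere nonnegative or everywhere nonpositive.

On each piece, the neuron $\phi(\ell)$ then agrees with $\ell$ or with $0$.

**Lemma 3.** *Let $1\le r\le k$. For every clustered grid, there is a $\delta_0>0$ such that, for $0<\delta<\delta_0$, every affine function is $r$-simple on all but a fraction $(2K/n)^r$ of the blocks.*

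*Proof.* We may assume that $n\ge2K$. We first count grid points on a hyperplane. Let $I\ne\emptyset$ and let $w_i\ne0$ for $i\in I$. We claim that $\sum_{i\in I}w_ib_i=w_0$ has at most $2^{|I|}$ solutions $b_I\in\prod_{i\in I}B_i$.

The $n|I|$ numbers $w_i\beta$, for $i\in I$ and $\beta\in B_i$, generate together with the $w_i$ a field of transcendence degree at least $n|I|$. Their rational span therefore has dimension at least $n|I|-|I|$, and their space of rational linear relations has dimension at most $|I|$. The zero-one incidence vectors of the solutions lie in one coset of this space. The coset projects injectively to some $|I|$ coordinates, so it contains at most $2^{|I|}$ such vectors. This proves the claim.

We now use induction on $r$, for all clustered grids at once. Suppose that there are $\delta_t\to0$ and affine functions $\ell_t$ that violate the bound. Normalize their coefficient vectors and pass to a subsequence, so that $\ell_t\to\ell^*\ne0$.

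Since $x(b,a)\to b$, for large $t$ the function $\ell_t$ has constant sign on every block with $\ell^*(b)\ne0$. In particular, $\ell^*$ is not constant. Let $I$ be the set of variables that occur in it. By the claim, $b_I$ takes at most $2^{|I|}$ values among the blocks where $\ell_t$ is not $r$-simple.

If $|I|\ge r$, these blocks form a fraction at most $(2/n)^{|I|}\le(2K/n)^r$, a contradiction. This covers the base case $r=1$.

If $|I|<r$, fix $b_I$ and $a_I$, and use (2) to eliminate the variables in $I$. Each becomes an affine function of later variables outside $I$, tending to a constant as $\delta\to0$. The remaining equations thus define a clustered grid in $k-|I|$ variables, and $\ell_t$ restricts to an affine function of these variables. By induction, for large $t$, this restriction is $(r-|I|)$-simple on all but a fraction $(2K/n)^{r-|I|}$ of the blocks. There are finitely many pairs $(b_I,a_I)$, so one threshold for $t$ serves them all.

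If the restriction is $(r-|I|)$-simple on $b_{I^c}$ for every $a_I$, combining the partitions shows that $\ell_t$ is $r$-simple on $b$. A union bound over $a_I$ bounds the fraction of exceptional blocks by
$$(2/n)^{|I|}\,K^{|I|}\,(2K/n)^{r-|I|}=(2K/n)^r,$$
again a contradiction. ∎

### B.3 Proof of Thm. 2

We will build a signed measure on each block that agrees in sign with the labels and annihilates every $d$-simple neuron. The targets that encode parity are tilted, and the next lemma compensates for the tilt. Let
$$A_0=\{\pm1,\dots,\pm d\}\times\{0,\dots,d-1\},$$
and write its elements as $a=(\alpha,\beta)$.

**Lemma 4.** *There is a function $\omega:A_0\to\mathbb R$ such that $\nu(a;y):=\operatorname{sign}\alpha+y\,\omega(a)$ satisfies*
$$\sum_{a\in A_0}\nu(a;y)\,P(\beta+\alpha y)=0$$
*for all $y\in\mathbb R$ and all polynomials $P$ of degree less than $d$.*

*Proof.* It suffices to take $P(z)=z^e$ with $0\le e<d$ and expand in powers of $y$. The constant term $\sum_a\operatorname{sign}(\alpha)\beta^e$ vanishes by symmetry. For $0\le j\le e$, the coefficient of $y^{j+1}$ is
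$$\binom ej\sum_a\omega(a)\alpha^j\beta^{e-j}+\binom e{j+1}\sum_a\operatorname{sign}(\alpha)\,\alpha^{j+1}\beta^{e-j-1},$$
where the second sum is absent if $j=e$.

Each pair $(e,j)$ thus prescribes the inner product of $\omega$ with a different monomial $\alpha^j\beta^{e-j}$. These monomials have degree less than $d$ in each variable, so they are linearly independent on $A_0$. The system therefore has a solution. ∎

*Proof of Thm. 2.* Take $k=d$, $A_i=A_0$ for $i<d$, and $A_d=\{0,\dots,2d-1\}$, so that $K=2d^2$. Define a clustered grid by
$$x_i=b_i+\delta\beta_i+\delta^2\alpha_ix_{i+1}\quad(i<d),\qquad x_d=b_d+\delta a_d.\tag{5}$$
Throughout, $\delta$ is sufficiently small in terms of $d$ and $B$. Put
$$\sigma(a)=(-1)^{a_d}\prod_{i<d}\operatorname{sign}\alpha_i .$$
Let $S$ consist of the points $x(b,a)$ with $\sigma(a)=1$, and $T$ of those with $\sigma(a)=-1$.

**Part 1.** For $i<d$, use the $Q_i=2d^2n$ right-hand sides in (5) as the targets of $x_i$. When $x_{i+1}\in[1,2]$, they lie in $[1,2]$ and are strictly ordered, lexicographically by $(b_i,\beta_i,\alpha_i)$. Let the $t_j$ be the $2dn$ numbers $b_d+\delta a_d$ in increasing order. Then $R=dn$ and $j\equiv a_d\pmod2$.

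By downward induction on the coordinates, $\gamma_p(t)\in[1,2]^d$ for $t\in[t_0,t_{2R-1}]$. The ordering hypothesis of Lem. 2 therefore holds. It also shows that the points $x(b,a)$ are distinct, which gives the stated sizes of $S$ and $T$.

The slopes are $\pi_p=\delta^{2(d-1)}\prod_{i<d}\alpha_i\ne0$. By Lem. 2, the set $S$ is modeled by a network of width at most $4(d-1)d^2n+3dn\le4d^3n$.

**Part 2.** Fix a block $b$, write $x=x(b,a)$, and define
$$\mu(a)=(-1)^{a_d}\binom{2d-1}{a_d}\prod_{j<d}\nu(a_j;\delta x_{j+1}).$$
For small $\delta$, $\mu(a)$ is nonzero and has sign $\sigma(a)$. A *row* is a subset of $A$ obtained by fixing all coordinates but one. We claim that for every row and every affine $\ell$,
$$\sum_{a\in\text{row}}\mu(a)\,\ell(x(b,a))=0.\tag{6}$$

Let $a_i$ be the free coordinate. Along the row, $x_{i+1},\dots,x_d$ are constant, and $x_1,\dots,x_{i-1}$ are fixed affine functions of $x_i$. Hence
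$$\ell(x)\prod_{j<i}\nu(a_j;\delta x_{j+1})$$
is a fixed polynomial in $x_i$ of degree at most $i$. The factors of $\mu$ with index above $i$ are constant.

If $i<d$, then $x_i=b_i+\delta(\beta_i+\alpha_iy)$ with $y=\delta x_{i+1}$, and (6) follows from Lem. 4. If $i=d$, the sum is, up to sign, a finite difference of order $2d-1$ of a polynomial in $a_d$ of degree at most $d<2d-1$. So it vanishes as well.

Now let $c=\sum_{s=1}^Nw_s\phi(\ell_s)$, and suppose that every $\ell_s$ is $d$-simple on $b$. Each piece of the partition for $\ell_s$ has a free coordinate, so it is a disjoint union of rows. By (6), $\sum_a\mu(a)\phi(\ell_s(x(b,a)))=0$ for every $s$, and therefore
$$\sum_a\mu(a)\,c(x(b,a))=0.$$
If $c$ had the correct sign on the whole block, every term would be nonnegative and the terms from $S$ would be positive. Thus $c$ errs somewhere on the block.

By Lem. 3, this applies to a fraction at least $1-N(4d^2/n)^d$ of the blocks. Each block has at most $(2d^2)^d$ points, which gives the bound. ∎

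### B.4 Proof of Thm. 3

Here we encode the parity in auxiliary coordinates that vanish on the data. This roughly doubles the dimension but allows $K=2$. We include the short proof of the following known fact.

**Lemma 5** (Aspnes et al., 1994). *If $f$ is a polynomial of degree at most $r<k$, then $\operatorname{sign}f(a)\ne(-1)^{\sum_i a_i}$ for at least $\sum_{j<(k-r)/2}\binom kj$ points $a\in\{0,1\}^k$.*

*Proof.* Subtract a small positive constant from $f$, so that it has the same signs and no zeros on the cube. If there were fewer errors than stated, some nonzero multilinear polynomial $P$ of degree less than $(k-r)/2$ would vanish on all of them. Then $\sum_a(-1)^{\sum_i a_i}P(a)^2f(a)>0$. But this sum is zero, because $P^2f$ has degree less than $k$. ∎

*Proof of Thm. 3.* Take $n=16$ and $A=\{0,1\}^k$, with the clustered grid $z(b,a)=b+\delta a$. For small $\delta$, the set $G_i=B_i+\{0,\delta\}$ consists of $32$ numbers in $(1,2)$, at mutual distances at least $\delta$. Define $\chi(b_i+\delta a_i)=(-1)^{a_i}$.

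**Part 1.** Order the coordinates of $\mathbb R^d$ as $(y_1,\dots,y_k,z_1,\dots,z_k,y_{k+1})$. Use the architecture (1) with $R=1$, $t_0=0$ and $t_1=1$. The targets of $z_i$ are the constants in $G_i$. The targets of $y_i$, for $i\le k$, are
$$g-z_i+\tfrac\delta5\,\chi(g)\,y_{i+1},\qquad g\in G_i.$$

On each line $\gamma_p$, for $t\in[0,1]$, downward induction gives $|y_i|\le2$. The last summand is then at most $2\delta/5$ in absolute value, so these targets are strictly ordered by $g$. If the line uses $g_i$ in the target of $y_i$, its slope is
$$\pi_p=(\delta/5)^k\prod_i\chi(g_i)\ne0.$$
By Lem. 2, the network models a finite set $S$. Its width is at most $2\cdot2k\cdot32+3\le64d$.

**Part 2.** Let $D$ be uniform on the points with $z=z(b,a)$ and $y_1=\dots=y_{k+1}=0$. Such a point lies on exactly one line $\gamma_p$, the one with $g_i=z_i$, and its parameter is $t_0$. By Lem. 2, it belongs to $S$ if and only if $\sum_ia_i$ is even. In particular, $D(S)=1/2$.

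The restriction of $c$ to $y=0$ is a network of width $N$ in $z$. By Lem. 3 with $K=2$ and $n=16$, all of its neurons are $r$-simple on a fraction at least $1-N4^{-r}$ of the blocks.

On such a block, the indicator of each piece is a polynomial in $a$ of degree less than $r$, and the neuron is affine in $a$ on that piece. Hence $c$ is a polynomial in $a$ of degree at most $r$. Applying Lem. 5 to each of these blocks gives the stated bound. ∎
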